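# On the Least Possible Error of the Evidence Approximation in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence approximation fixes the weight-decay constant of a neural net at one value instead of integrating over it. This paper asks how accurate the resulting posterior over weights can be when the training set is as favorable as possible. For large rectifier nets of fixed depth, with a single weight-decay constant and a slowly varying hyperprior, the architecture alone imposes a floor. If there are no biases, let η be the harmonic mean of the numbers of weights in the layers divided by their arithmetic mean. For every training set and every plugged-in value, the total variation error is asymptotically at least the distance between two centered gaussians with variance ratio η. For nets with biases and at least two hidden layers, the error tends to 1 as the common hidden width grows with the input and output dimensions fixed. The constant for nets without biases cannot be improved: wide leaky-rectifier nets of non-increasing width attain it, given enough data drawn from the model. In that example, provided η stays away from 0, the two posteriors over functions merge even when those over weights do not.

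## 1 THE ERROR OF THE EVIDENCE APPROXIMATION

Consider a net with weight vector $\mathbf w\in\mathbf R^N$, computing a function $f_{\mathbf w}$. Put $W(\mathbf w)=\sum_i w_i^2$ and $A=N/2$. The weight-decay prior is $P(\mathbf w\mid\alpha)\propto\alpha^Ae^{-\alpha W}$. Let $t=\ln\alpha$ have the possibly improper prior density $p(t)$.

The likelihood $P(L\mid\mathbf w,\beta)$ of a training set $L$ may be anything that depends on $\mathbf w$ only through $f_{\mathbf w}$. The noise parameter β is a priori independent of $\mathbf w$ and α. Integrating out α and β gives the exact posterior μ, and fixing them at values α′ and β′ gives an approximation ν:

$$\mu(d\mathbf w)\propto \ell(\mathbf w)\Big[\int p(t)\,e^{At-e^tW}dt\Big]d\mathbf w,\qquad \nu(d\mathbf w)\propto\ell'(\mathbf w)\,e^{-\alpha'W}d\mathbf w. \tag{1}$$

Here ℓ is the likelihood integrated over β, and ℓ′ is the likelihood at β′. Both measures are assumed normalizable. The evidence procedure (Gull 1989, MacKay 1992) takes α′ and β′ from the peak of their posterior. Its error will be measured by the total variation distance

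$$\Delta=\sup_E|\mu(E)-\nu(E)|.$$

Wolpert (1993) showed that a sharp peak does not by itself justify the procedure. Comparing the modes and functional forms of μ and ν, he concluded that for neural nets with a flat hyperprior the error is never negligible. MacKay (1999) replied that in many dimensions the mode says little about where the probability lies. The quantity Δ is not open to that objection. So one can ask how large an error is really forced, whatever the data.

There is a considerable literature on the gap between μ and ν. Wolpert and Strauss (1996) bound it above and below for various quantities. Petrone et al. (2014) and Rizzelli et al. (2024) study when empirical Bayes and Bayes posteriors merge as data accumulate. Scott and Berger (2010) exhibit failures to merge when the number of parameters grows with the sample. Lee and Deb (2026) find a related failure, relative to the posterior under the true prior, in linear regression with weak signal. That plugging in a hyperparameter understates variance is classical (Kass and Steffey 1989).

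Separately, rescaling symmetries of nets are known to disturb Laplace estimates of the evidence (Antorán et al. 2022, Pal and Rai 2026). No Laplace estimate is made here. The closest antecedent of the present argument is due to Kobialka et al. (2026). Building on Du et al. (2018), they show that for fixed α rescaling symmetry determines the posterior mean of the difference between two layers' squared norms.

To my knowledge, none of this work gives an error floor that is set by the architecture and holds for all training sets. This paper gives one, and shows that its constant is optimal for a family of nets of each depth.

Two definitions are needed. First, let $G(x)$ be the probability that a standard normal variable lies in $[-x,x]$. The total variation distance between two centered gaussians with variance ratio $F\in(0,1)$ is

$$\tau(F)=G(c)-G(c\sqrt F),\qquad c^2=\frac{\ln(1/F)}{1-F}. \tag{2}$$

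The function τ extends continuously to $\tau(0)=1$ and $\tau(1)=0$.

Second, some condition on the hyperprior is unavoidable, since one that pins down α makes the approximation exact. Call $t$ *K-regular* if $p(\tilde t)\ge e^{-K|\tilde t-t|}p(t)$ whenever $|\tilde t-t|\le1$. Let ρ be the exact posterior probability that $t$ is not K-regular.

If $\ln p$ is K-Lipschitz, then $\rho=0$ for every $L$. One example is a half-Cauchy prior on the standard deviation of the weights. Another is a $P(\alpha)$ that is flat up to $\alpha_{\max}$ and falls off as $\alpha^{-2}$ beyond it. For the hard cut-off at $\alpha_{\max}$ considered by Wolpert, one can take $K=1$ and $\rho=P(\alpha>\alpha_{\max}/e\mid L)$.

Section 2 proves a lower bound for models with rescaling symmetries. Section 3 evaluates it for rectifier nets. Section 4 constructs nets and training sets that attain it.

## 2 A LOWER BOUND FOR EVERY TRAINING SET

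For $g\in\mathbf R^N$ and real $u$, let $\mathbf w^u$ have components $e^{ug_i/2}w_i$. Call $g$ a *symmetry* if $f_{\mathbf w^u}=f_{\mathbf w}$ for all $\mathbf w$ and $u$. Write

$$\bar g=\frac1N\sum_i g_i,\qquad \langle g\rangle=\frac1W\sum_i g_iw_i^2 .$$

Call a pair of vectors $(g,v)$ *admissible with bound* $M\ge1$ if:

(i) $g$ is a symmetry, and $v$ is a symmetry $b$ plus a constant vector;

(ii) $|g_i|\le M$ and $|b_i|\le M$ for all $i$;

(iii) $v_i\ge(1-g_i)^2$ for all $i$.

The likelihood is constant along the curve $u\mapsto\mathbf w^u$, so on that curve each posterior takes its shape from its prior. The approximation penalizes $W$, whereas the exact posterior essentially penalizes $\ln W$. An admissible pair certifies that the second penalty has less curvature.

**Theorem 1:** *Fix $K$, $M$ and $F\in(0,1)$. Suppose that $N\ge2$ and that there is a pair, admissible with bound $M$, for which $\bar v\le F$. Then for every training set and all α′ and β′,*

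$$\Delta\ \ge\ \tau(F)-\rho-C\sqrt{(\ln N)/N},$$

*where $C$ depends only on $K$, $M$ and $F$.*

**Proof:** Put $\delta=C_0\sqrt{(\ln N)/N}$, where $C_0$ is a sufficiently large constant depending on $M$ and $F$. All implied constants depend only on $K$, $M$ and $F$. By enlarging $C$ we may assume that $N$ is large. Condition (iii) and Jensen's inequality give $(1-\bar g)^2\le F$, so $0<1-\sqrt F\le\bar g<2$.

*Step 1: under μ, the data cannot move $\langle g\rangle$ or $\langle v\rangle$.* Let

$$h(s)=\int p(x-s)\,e^{Ax-e^x}dx,$$

and define $h_0$ in the same way with $p$ restricted to the K-regular points. Then

$$h(\tilde s)\ge e^{-K|\tilde s-s|}\,h_0(s)\qquad\text{when }|\tilde s-s|\le1. \tag{3}$$

Normalize ℓ so that μ has density $\ell\,W^{-A}h(\ln W)$. Replacing $h$ by $h_0$ gives a measure $\mu_0\le\mu$ of mass $1-\rho$.

Put $\Lambda(u)=\ln W(\mathbf w^u)$. Its first two derivatives are $\langle g\rangle$ and $\langle g^2\rangle-\langle g\rangle^2$, evaluated at $\mathbf w^u$. They are bounded in size by $M$ and $M^2$. The map $\mathbf w\mapsto\mathbf w^u$ preserves ℓ and has Jacobian $e^{A\bar gu}$. So for $|u|\le1/M$, a change of variables and (3) give

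$$1=\int\ell\,e^{A\bar gu-A\Lambda(u)}h(\Lambda(u))\,d\mathbf w\ \ge\ e^{-K-AM^2u^2/2}\int e^{Au(\bar g-\langle g\rangle)}d\mu_0 .$$

Markov's inequality with $u=\pm\delta/M^2$ now yields

$$\mu_0\big(|\langle g\rangle-\bar g|>\delta\big)\le2e^{K-A\delta^2/(2M^2)}=O(1/N).$$

The same argument applies to $b$, and $\langle v\rangle-\bar v=\langle b\rangle-\bar b$. Call $\mathbf w$ *typical* if $|\langle g\rangle-\bar g|\le\delta$ and $\langle v\rangle\le F+\delta$. The atypical points then have $\mu_0$-mass $O(1/N)$.

*Step 2: the two curvatures.* Discard the null set on which some weight vanishes, and partition the rest into the orbits $\{\mathbf w^u:u\in\mathbf R\}$ of $g$. On an orbit define

$$V(u)=\alpha'W(\mathbf w^u)-A\bar gu,\qquad U(u)=A\Lambda(u)-A\bar gu .$$

Since $\bar g>0$, the function $V$ is strictly convex and tends to $+\infty$ in both directions. Place the origin $u=0$ of each orbit at the minimum of $V$.

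In these coordinates Lebesgue measure is the product of a measure on the origins and $e^{A\bar gu}du$. Both ℓ and ℓ′ are constant on orbits. Hence, conditional on the orbit, ν has density proportional to $e^{-V}$, and μ has density proportional to $e^{-U}h(\Lambda)$. We have

$$V'=\alpha'W\langle g\rangle-A\bar g,\qquad V''=\alpha'W\langle g^2\rangle,\qquad U''=A\big(\langle g^2\rangle-\langle g\rangle^2\big).$$

Along an orbit, $\langle g\rangle$ and $\langle v\rangle$ are $M^2$-Lipschitz in $u$, while $\ln W$ and $\ln V''$ are $M$-Lipschitz.

Call an orbit *central* if it contains a typical point with $|u|\le\delta$. On a central orbit, throughout $[-\delta,\delta]$,

$$\langle g\rangle=\bar g+O(\delta),\qquad\langle v\rangle\le F+O(\delta).$$

The equation $V'(0)=0$ then gives $\alpha'W=A(1+O(\delta))$ on that interval. Put $S=V''(0)$. It follows that $A\langle g^2\rangle=S(1+O(\delta))$ there, and that $S\ge A\bar g^2/2$.

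Next, the identity

$$\langle g^2\rangle\langle(1-g)^2\rangle-\big(\langle g^2\rangle-\langle g\rangle^2\big)=\big(\langle g^2\rangle-\langle g\rangle\big)^2$$

and condition (iii) show that $U''\le A\langle g^2\rangle\langle v\rangle$. So there is a constant $C_1$ such that, on every central orbit and for $|u|\le\delta$,

$$V''\ge S_1:=S(1-C_1\delta),\qquad U''\le S_2:=S(F+C_1\delta). \tag{4}$$

Let $r=c/\sqrt S$, with $c$ as in (2). For large $N$ we have $r<\delta$. Let $E$ consist of all atypical points, together with the points of central orbits that have $|u|\le r$.

*Step 3: an upper bound on $\mu(E)$.* By (4), on a central orbit $e^{-U(u)+S_2u^2/2}$ is convex on $[-\delta,\delta]$. Its even part is therefore non-decreasing in $|u|$, and so

$$\frac{\int_{-r}^re^{-U}}{\int_{-\delta}^{\delta}e^{-U}}\le\frac{G(r\sqrt{S_2})}{G(\delta\sqrt{S_2})}=G(c\sqrt F)+O(\delta).$$

The last step uses $\delta^2S_2\ge F\bar g^2C_0^2(\ln N)/4$.

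By (3), the supremum of $h_0(\Lambda)$ on $[-\delta,\delta]$ is at most $e^{2KM\delta}$ times the infimum of $h(\Lambda)$ there. Thus the $\mu_0$-mass of $[-r,r]$ is at most $G(c\sqrt F)+O(\delta)$ times the μ-mass of the orbit. Integrating over orbits and using step 1,

$$\mu(E)\le\rho+\mu_0(E)\le\rho+G(c\sqrt F)+O(\delta). \tag{5}$$

*Step 4: a lower bound on $\nu(E)$.* A point outside $E$ is typical. Either it lies on a central orbit with $r<|u|\le\delta$, or it has $|u|>\delta$.

For the first case, (4) and $V'(0)=0$ show that $e^{-V(u)+S_1u^2/2}$ does not increase as $u$ moves from 0 to $\pm\delta$. So the conditional ν-probability of $r<|u|\le\delta$ is at most

$$1-G(r\sqrt{S_1})=1-G(c)+O(\delta).$$

For the second case, take any orbit and any typical point $u_1$ on it with $|u_1|>\delta$. Consider the interval of length δ that extends from $u_1$ toward the origin. On it $\langle g\rangle\ge\bar g/2$. So $Y=V'+A\bar g=\alpha'W\langle g\rangle$ is positive there, and

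$$(\ln Y)'=\langle g^2\rangle/\langle g\rangle\ge\bar g/2 .$$

At the end nearer the origin, $Y\ge A\bar g$ if $u_1>0$, and $Y\le A\bar g$ if $u_1<0$. In both cases, at distance $x\le\delta$ from that end,

$$|V'|\ge A\bar g\,(1-e^{-\bar gx/2})\ge A\bar g^2x/4 .$$

So $V$ rises by at least $A\bar g^2\delta^2/8$ across the interval. By convexity it rises at least as much across each translate of the interval away from the origin. Shifting the tail beyond $u_1$ inward by δ shows that its conditional probability is at most $e^{-A\bar g^2\delta^2/8}=O(1/N)$. These tails are nested on each side of the origin, so the typical points with $|u|>\delta$ have total conditional probability $O(1/N)$.

Hence $\nu(E)\ge G(c)-O(\delta)$. Subtracting (5) completes the proof. QED.

Note that the proof never uses how α′ was chosen. Replacing evidence by cross-validation, or by the true value of α, cannot beat the bound.

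## 3 RECTIFIER NETS

Take a fully connected net with $D\ge2$ layers of weights and a linear last layer. Suppose its activation function satisfies $\sigma(az)=a\sigma(z)$ for $a>0$, as the rectifier and the leaky rectifier do. Biases, if present, are counted among the $N$ components of $\mathbf w$.

For a net without biases, let layer $l$ contain $N_l$ weights. Let $N_h=D/\sum_lN_l^{-1}$ be the harmonic mean of these numbers, and put

$$\eta=\frac{N_h}{N/D}=\frac{D^2}{N\sum_lN_l^{-1}} .$$

**Theorem 2:** *Fix $D$, $K$ and $F\in(0,1)$. The conclusion of theorem 1 holds, with $C$ depending only on $D$, $K$ and $F$, in each of the following cases.*

*(a) There are no biases, and $\eta\le F$.*

*(b) There are biases, $D=2$, and $1-\big((N_{\rm in}-N_{\rm out})/N\big)^2\le F$. Here $N_{\rm in}$ counts the weights and biases entering the hidden layer, and $N_{\rm out}$ counts the weights leaving it.*

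*(c) There are biases, $D\ge3$, and $D^3\theta/4\le F$. Here θ is the fraction of the parameters that are not weights joining two hidden layers.*

**Proof:** Choose numbers $\kappa_0,\dots,\kappa_D$ with $\kappa_0=\kappa_D=0$. Multiplying the activations of each layer $l$ by $e^{u\kappa_l/2}$ leaves the output unchanged. So the vector equal to $\kappa_l-\kappa_{l-1}$ on the weights of layer $l$, and to $\kappa_l$ on its biases, is a symmetry.

(a) A vector that is constant on each layer is a symmetry if its $D$ values sum to zero. Hence every vector that is constant on each layer is a symmetry plus a constant. On layer $l$ take $g=1-N_h/N_l$ and $v=(N_h/N_l)^2$. This pair is admissible with bound $D^2$, and $\bar v=DN_h/N=\eta$.

(b) Let $g$ be the symmetry with $\kappa_1=x:=(N_{\rm in}-N_{\rm out})/N$, and take $v=1+x^2-2g$. Since $g_i^2\le x^2$, the pair is admissible with bound 2. Since $\bar g=x^2$, we have $\bar v=1-x^2$.

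(c) Let $g$ be the symmetry with $\kappa_l=l-D/2$ for $0<l<D$. Let $\tilde g$ be the one with $\kappa_l=l-D+1$ for $0<l<D$. Take $v=(D^2/4)(1-\tilde g)$. On weights joining two hidden layers, $1-g=v=0$. On all other parameters, $|1-g|\le D/2$ and $1\le1-\tilde g\le D-1$. So the pair is admissible with bound $D^3$, and $\bar v\le D^3\theta/4$. QED.

For a 784–300–100–10 net without biases, $\eta\approx0.033$, and the leading term of the bound is about 0.67. For a 784–100–1 net with biases it is about 0.85. (These figures leave out the remainder, whose constant has not been computed.)

In case (c), fix the depth and the input and output dimensions, and let all hidden layers have width $n\to\infty$. Then $\theta=O(1/n)$, so $F$ may be taken arbitrarily small. For a fixed hyperprior with Lipschitz $\ln p$, it follows that $\Delta\to1$ uniformly over all training sets of all sizes. For these nets, the total failure that Wolpert found in the mode extends to almost all of the posterior mass.

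## 4 THE BOUND IS ATTAINED

Fix $D\ge2$ and a slope $\lambda\in(0,1)$, and let $\sigma(z)=\max(z,\lambda z)$. Consider a sequence of nets

$$f_{\mathbf w}(x)=B_D\,\sigma(B_{D-1}\cdots\sigma(B_1x)),$$

where $B_l$ is an $n_l\times n_{l-1}$ matrix. Assume that

$$n_0\ge n_1\ge\dots\ge n_{D-1},\qquad n:=\min_{0\le l\le D}n_l\to\infty. \tag{6}$$

Fix a proper hyperprior with Lipschitz $\ln p$, and let the noise be additive and gaussian with known variance. Let $t'$ maximize the density $P(t\mid L)$, and put $\alpha'=e^{t'}$. These assumptions hold throughout the section.

To *draw $L$ from the model* is to draw $t$ from $p$, then $\mathbf w$ from its prior, and then $m$ independent standard gaussian inputs with their noisy outputs.

**Theorem 3:** *Suppose that $\eta\to F\in(0,1]$. Each net has a sample size $m_0$ such that, if $L$ is drawn from the model with $m\ge m_0$, the following hold in probability along the sequence.*

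*(a) The posterior density of $\sqrt A\,(t-t')$ converges uniformly to the $\mathcal N(0,1/F)$ density.*

*(b) $\Delta\to\tau(F)$.*

*(c) The total variation distance between the distributions of $f_{\mathbf w}$ under μ and under ν tends to 0.*

**Proof:** The variables $\varepsilon_i=2\alpha w_i^2-1$ are i.i.d. with mean 0 and variance 2, and are independent of $t$. Let $e_l$ be their average over layer $l$, and let $W_l$ be that layer's sum of squared weights. Since $\eta\le D^2N_l/N$, each $N_l$ has order $N$, and so $e_l=O_P(N^{-1/2})$. Define

$$s=\ln\frac WA=-t+\ln\Big(1+\sum_l\frac{N_l}Ne_l\Big),$$

$$y=\frac1D\sum_l\ln\frac{2W_l}{N_l}=-t+\frac1D\sum_l\ln(1+e_l).$$

The ratio of ν to μ depends on $\mathbf w$ only through $s$. We will see that the data reveal $y$, but almost nothing about $s-y$.

*Step 1: the data reveal $y$.* Let Ψ be the average, over all paths from an input to an output, of the product of the squared weights on the path. Up to normalization this is the squared path norm of Neyshabur et al. (2015). It is unchanged by permutations and positive rescalings of hidden units.

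Expanding the product along each path gives

$$(2\alpha)^D\Psi=1+\sum_le_l+\sum_{|I|\ge2}R_I .$$

Here $I$ ranges over sets of layers, and $R_I$ is the path average of the product of the ε's in those layers. If $l\in I$ and $|I|\ge2$, then $R_I$ is the uniform average of at least $nN_l$ uncorrelated variables, each with mean 0 and variance $2^{|I|}$. So $R_I=o_P(N^{-1/2})$, and

$$\ln2+D^{-1}\ln\Psi=y+o_P(N^{-1/2}). \tag{7}$$

Now fix one net with $n\ge3$, and extend $L$ to an infinite sample. By the strong law, that sample determines the gaussian integral of $f_{\mathbf w}$ over every rational box. It therefore determines the continuous function $f_{\mathbf w}$.

Draw $\tilde{\mathbf w}$ independently from the conditional distribution of $\mathbf w$ given the sample. Almost surely $f_{\tilde{\mathbf w}}=f_{\mathbf w}$. Both vectors have the prior as their marginal distribution, so theorem A.1 of the appendix gives $\Psi(\tilde{\mathbf w})=\Psi(\mathbf w)$ almost surely. Thus Ψ is a function of the infinite sample, up to a null set.

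By martingale convergence, there is an $m_0$ such that for $m\ge m_0$ the left side of (7) can be estimated from $L$ to within $1/N$ with probability at least $1-1/N$. Call the estimate $\hat y(L)$. Then $\hat y-y=o_P(N^{-1/2})$.

*Step 2: the data do not reveal $s-y$.* Put $X_0=\sqrt A\,(s-y)$. This is a function of the $e_l$, and

$$X_0=\sqrt A\sum_l\Big(\frac{N_l}N-\frac1D\Big)e_l+o_P(1).$$

The first term on the right has variance

$$N\sum_l\frac1{N_l}\Big(\frac{N_l}N-\frac1D\Big)^2=\frac1\eta-1 .$$

By the central limit theorem, $X_0$ converges in distribution to $X_\infty\sim\mathcal N(0,1/F-1)$.

The directions $B_l/\sqrt{W_l}$, the $e_l$, and $t$ are mutually independent. By homogeneity, $f_{\mathbf w}$ depends only on the directions and $y$. Given the directions and the $e_l$, the variable $y$ is a translate of $-t$ by an amount that is $o_P(1)$.

Translation is continuous in $L^1$. So the joint law of $X_0$, the directions and $y$ is within $o(1)$ in total variation of a law in which $X_0$ is independent of the rest. The training set is generated from $f_{\mathbf w}$ alone, so the same is true of the joint law of $X_0$ and $(f_{\mathbf w},L)$, whatever $m$ is.

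Put $X=\sqrt A\,(s-\hat y)=X_0+o_P(1)$. It follows that the conditional law of $X$, given either $L$ or $(f_{\mathbf w},L)$, converges in probability to the law of $X_\infty$ in the bounded-Lipschitz metric.

*Step 3: the evidence and the error.* Put $z=-\sqrt A\,(t+\hat y)$ and $\zeta=X-z=\sqrt A\,(t+s)$. Given $\mathbf w$ and $L$, the density of ζ is proportional to

$$\frac{p(-s+\zeta/\sqrt A)}{p(-s)}\ \exp\Big[-A\big(e^{\zeta/\sqrt A}-1-\zeta/\sqrt A\big)\Big].$$

The first factor lies between $e^{-K|\zeta|/\sqrt A}$ and $e^{K|\zeta|/\sqrt A}$. The second is at most $e^{2-|\zeta|}$, and converges locally uniformly to $e^{-\zeta^2/2}$. So, with φ the standard normal density,

$$P(z\mid\mathbf w,L)=\varphi(z-X)+o(1)$$

uniformly in $z$, $\mathbf w$ and $L$.

Average this using step 2. Both $P(z\mid L)$ and $P(z\mid f_{\mathbf w},L)$ converge uniformly, in probability, to the $\mathcal N(0,1/F)$ density. The maximizer $z'$ of $P(z\mid L)$ therefore tends to 0. This proves (a).

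By Bayes' theorem, $d\nu/d\mu=P(z'\mid\mathbf w,L)/P(z'\mid L)$. Hence

$$\Delta\ \to\ \tfrac12\,\mathbb E\left|\frac{\varphi(X_\infty)}{\sqrt F\,\varphi(0)}-1\right| .$$

If $F=1$ this is 0. Otherwise the ratio inside reweights $\mathcal N(0,1/F-1)$ into $\mathcal N(0,1-F)$. These variances have ratio $F$, which proves (b).

For the distributions of $f_{\mathbf w}$, the density ratio is $P(z'\mid f_{\mathbf w},L)/P(z'\mid L)$, which tends to 1 in probability. Their distance is the conditional expectation, given $L$, of the positive part of 1 minus this ratio. Bounded convergence proves (c). QED.

The lower bound and the construction together identify the least possible error.

**Theorem 4:** *Under the assumptions of this section,*

$$\inf_L\Delta=\tau(\eta)+o(1),$$

*where the infimum is over all finite training sets. The same holds if α′ may be chosen freely. In particular, there are training sets for which $\Delta\to0$ if and only if $N_l/N\to1/D$ for every $l$.*

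**Proof:** It suffices to treat subsequences along which η converges, say to $F$. If $F<1$, apply theorem 2(a) with $\rho=0$ at each value in $(F,1)$. By continuity of τ, the lower limit of the infimum is at least $\tau(F)$, however α′ is chosen. For $F=1$ this is trivial.

The upper limit is at most $\tau(F)$. This follows from theorem 3(b) if $F>0$, and from $\Delta\le1$ if $F=0$.

Finally, $\tau(\eta)\to0$ exactly when $\eta\to1$. By the equality case of the inequality between harmonic and arithmetic means, this happens exactly when every $N_l/N\to1/D$. QED.

The error in theorem 3 is not caused by a shortage of data. With an infinite sample, the only continuous freedom left in the weights is one rescaling per hidden unit, and there are $o(N)$ hidden units. MacKay's (1992) rule for linear models sets the posterior variance of $\ln\alpha$ to about 2 divided by the number of well-determined parameters, which here suggests $2/N$. By part (a), the limiting gaussian instead has variance $2/(\eta N)$.

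The reason is that the prior responds to the sum of the layers' squared norms, while the function responds to their product. To first order the sum weights each layer by its size, and the product weights all layers equally. These agree only when the layers are equally large.

## 5 CONCLUDING REMARKS

For large rectifier nets with unequal layers and a slowly varying hyperprior, Wolpert's conclusion holds in total variation and for every training set. Theorem 4 shows how far it can be pushed. The constant $\tau(\eta)$ cannot be raised, and it vanishes for equal layers.

Wolpert also raised the possibility of justifying the approximation directly for some quantity of interest, without going through the posterior over weights. Theorem 3(c) shows that this route can succeed where the other must fail. With η small but fixed, the two posteriors over weights are nearly disjoint while the posteriors over functions merge. The lower bounds here should therefore not be read as bounds on predictive error.

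Several cases remain open. Attainment has not been proved for slope zero, for increasing hidden widths, or for the bounds with biases, and no estimate of $m_0$ has been given. Sigmoidal nets lack the symmetries used here. Priors with a separate weight-decay constant for each layer are also not covered.

## Appendix

This appendix proves the identifiability statement used in section 4. Recovering a net from the set on which it bends is an established method (Phuong and Lampert 2020, Rolnick and Kording 2020, Bona-Pellissier et al. 2023, Grillo and Montúfar 2026). A proof is included because we need a set of full measure, for leaky nets without biases.

**Theorem A.1:** *Let $0<\lambda<1$ and $n_0\ge\dots\ge n_{D-1}\ge3$. There is a set of weight vectors, with Lebesgue-null complement, in which any two vectors that compute the same function differ only by permutations and positive rescalings of hidden units.*

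**Proof:** A *chain starting at layer $k$* is a product $B_lJ_{l-1}B_{l-1}\cdots J_kB_k$ with $l\ge k$, where each $J$ is diagonal with diagonal entries in $\{1,\lambda\}$. Call a net *generic* if:

1. $B_1,\dots,B_{D-1}$ have full row rank;
2. no chain has a zero entry;
3. $\lambda^2r'_ir_j\ne r'_jr_i$ whenever $i\ne j$ and $r,r'$ are rows of chains starting at the same layer.

Conditions 2 and 3 require finitely many polynomials to be nonzero, and they hold when every weight equals 1. So almost every net is generic. Genericity is preserved by permuting or positively rescaling hidden units, and by deleting the first layer.

We use induction on $D$, the case $D=1$ being trivial. Write $f(x)=q(\sigma(B_1x))$, where $q$ is the rest of the net. Let $\mathcal R$ be the set of rows of chains starting at layer 2. If $rz\ne0$ for all $r\in\mathcal R$, then $q$ is linear near $z$, and its Jacobian there is a chain.

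Call $x$ a *kink* if $f$ is not linear near $x$. The kinks form a closed set. They lie in a finite family of hyperplanes of two types. Those of the first type have the rows of $B_1$ as normals. Those of the second type have normals $rJB_1$ with $r\in\mathcal R$. By conditions 1 and 2, no hyperplane is of both types.

*Every hyperplane of the first type consists of kinks.* Take a point of the $i$th one that lies on no other hyperplane of the family. There the Jacobian of $f$ jumps by $1-\lambda$ times the product of the $i$th column of a chain and the $i$th row of $B_1$. This product is nonzero, and such points are dense in the hyperplane.

*No other hyperplane consists of kinks.* Such a hyperplane $H$ would have to be of the second type. Since $B_1$ is onto and $n_1\ge3$, condition 2 lets us choose $x\in H$ with $(B_1x)_1>0>(B_1x)_2$. We may take $x$ to lie on no other hyperplane of the family.

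Let $J$ hold the first-layer slopes at $x$, so that those at $-x$ are $\lambda J^{-1}$. Both $x$ and $-x$ are kinks. So there are $r,r'\in\mathcal R$ with $rJB_1x=r'J^{-1}B_1x=0$. By the choice of $x$, both $rJB_1$ and $r'J^{-1}B_1$ are normal to $H$. Hence $r'$ is proportional to $rJ^2$. This gives $\lambda^2r'_1r_2=r'_2r_1$, contrary to condition 3.

Thus $f$ determines the rows of $B_1$ up to order and nonzero multiples. Let a second generic net, with first layer $\tilde B_1$ and remainder $\tilde q$, compute the same $f$. After permuting and rescaling its units, each row of $\tilde B_1$ is plus or minus the corresponding row of $B_1$.

Then $\sigma(\tilde B_1x)=\psi(\sigma(B_1x))$ for a homeomorphism ψ that acts coordinate by coordinate. Where the sign is plus, ψ is the identity. Where it is minus, ψ fixes 0, and has slope $-\lambda$ on the positive half-line and slope $-1/\lambda$ on the negative one. The map $x\mapsto\sigma(B_1x)$ is onto, so $q=\tilde q\circ\psi$.

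Suppose the $i$th sign is minus. By condition 2, there is a $z$ with $z_i=0$ such that $q$ is linear near $z$ and $\tilde q$ is linear near $\psi(z)$. The one-sided derivatives of $\tilde q\circ\psi$ in $z_i$ at that point are $-\lambda$ and $-1/\lambda$ times one nonzero vector. They differ, which is a contradiction.

So $\tilde B_1=B_1$ and $\tilde q=q$, and the induction hypothesis applies. QED.
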